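\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage,microtype}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\nats}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Constructing Proper Scoring Rules on Infinite Outcome Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite outcome space, Waggoner showed that any selection of extended subgradients of any convex function on the simplex gives a proper scoring rule, and determined which functions give one on a restricted set of beliefs.
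This paper answers both questions for Borel functions over an arbitrary Polish outcome space, allowing scores of $-\infty$ and assuming no dominating measure.
Every selection of extended subgradients is realized by a proper rule if and only if the function satisfies Jensen's inequality and a semicontinuity condition on its directional derivatives.
Every weakly upper semicontinuous convex function qualifies, and its rule has an explicit formula.
On an analytic set of beliefs, a proper rule exists if and only if a weighted Lipschitz inequality holds over mixtures.
The quantifier over weights cannot be removed: for an explicit Borel function, existence of a proper rule is independent of ZFC.
\end{abstract}

\section{Introduction}

A proper scoring rule is usually designed by choosing its \emph{entropy}, the convex function $g$ giving the expected score of a truthful forecaster, and then differentiating.
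When the outcome space $\Y$ is finite, \citet{waggoner} proved that this always works: for any convex $g$ on the simplex and any extended subgradients $f_p$ of $g$, the rule
\begin{equation} \label{eqn:finite}
  S(p,y) = g(p) + f_p(\delta_y - p)
\end{equation}
is proper.
Which functions can be used when $\Y$ is infinite?
Here are two bounded convex Borel functions that cannot, on the probability measures over $[0,1]$ and over $\nats = \{1,2,\dots\}$ respectively:
\begin{equation} \label{eqn:examples}
  g_1(q) = -\sum_{y} q(\{y\}), \qquad\qquad g_2(q) = -\inf_{k} \left(1+\tfrac1k\right) 2^k q(k) .
\end{equation}
The first violates Jensen's inequality when Lebesgue measure is written as a mixture of point masses.
The second satisfies Jensen's inequality, but at $p(k) = 2^{-k}$ none of its subgradients is given by integrating a function.

We will see that these are the only two kinds of obstruction.
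Extended subgradients exist in any dimension (Proposition \ref{prop:subgrad}), so the work lies in turning one into a function of the outcome.
This takes two steps.
A semicontinuity condition produces the score $S(p,\cdot)$ as an element of $L^1(p)$.
One must then pick a version of it that is correct for all beliefs simultaneously, including uncountably many that are singular to $p$.
For finite $\Y$ one assigns $-\infty$ outside the support of $p$, but in general there is no largest $p$-null set.
Jensen's inequality turns out to guarantee a null set that is large enough.

\paragraph{Proper scoring rules.}
The main results extend the two construction theorems of \citet[Theorems 4.11 and 4.16]{waggoner} from finite to Polish outcome spaces.

First, Theorem \ref{thm:simplex} treats the whole simplex, along with faces such as moment classes and classes of densities.
\emph{Every selection of extended subgradients of a convex Borel $g$ is realized by a proper scoring rule if and only if $g$ satisfies Jensen's inequality and is tangentially semicontinuous} (Definition \ref{def:tangential}).
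In particular, if $g$ is upper semicontinuous in total variation, then Jensen's inequality is necessary and sufficient for a proper rule to exist.
If $g$ is weakly upper semicontinuous on the simplex, nothing further is needed, and a limiting form of (\ref{eqn:finite}) gives a jointly measurable rule (Theorem \ref{thm:explicit}).
Every convex function on a finite-dimensional simplex has this property.

Next, Theorem \ref{thm:general} allows any analytic set of beliefs, convex or not.
\emph{A Borel function is the entropy of a proper scoring rule if and only if it is interior-locally-Lipschitz}, in a weighted sense extending Waggoner's (Definition \ref{def:ill}).
The theorem also says exactly when the scores can be kept between prescribed bounds.
For example, $g$ has a proper rule on the simplex with finite expected scores if and only if it satisfies Jensen's inequality and a one-sided Lipschitz bound at each point (Corollary \ref{cor:finite}).
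The general criterion asks for a suitable weight at each belief, and Proposition \ref{prop:complexity} shows that such a quantifier is unavoidable.
Examples along the way answer three questions of \citet{bect}.

\paragraph{Preliminaries.}
Throughout, $\Y$ is a Polish space, $\M$ is the vector space of finite signed Borel measures on it, and $\|\cdot\|$ is the total variation norm.
The simplex $\Delta_{\Y} \subseteq \M$ of probability measures carries the weak topology, in which it is Polish.
We write $\ip{s}{\mu} = \int s \, d\mu$; this is a Borel function of $\mu \geq 0$ for each Borel $s \geq 0$.
A set is \emph{analytic} if it is empty or a continuous image of $\nats^{\nats}$.
Borel subsets of Polish spaces, and of analytic sets, are analytic.
See \citet{kechris} for these facts.

A \emph{mixture} of $\P \subseteq \Delta_{\Y}$ is a Borel probability measure $\eta$ on $\P$.
Its \emph{barycenter} is $\bar\eta = \int q \, d\eta(q)$.
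A Borel $g : \P \to \reals$ \emph{satisfies Jensen's inequality} if $g(\bar\eta) \leq \int g \, d\eta$ whenever $\bar\eta \in \P$ and $g$ is $\eta$-integrable.
The set $\P$ is \emph{dominated} if all its members are absolutely continuous with respect to one probability measure.

We use two classical tools.
The \emph{Mazur--Orlicz theorem} \citep{mazur} says that if $\varphi$ is a real sublinear function on a vector space and $C$ is a nonempty convex set, then some linear $L \leq \varphi$ has $\inf_C L = \inf_C \varphi$.
The \emph{minimax theorem} \citep{fan} says that $\min_{X} \sup_{K} = \sup_{K} \min_{X}$ for a real function on $X \times K$ that is affine in each variable and continuous in the first, where $X$ is compact convex and $K$ is convex.

\section{Extended subgradients} \label{sec:subgrad}

For $p \in \Delta_{\Y}$ let
\[
  F_p = \{ q \in \Delta_{\Y} : q \leq Cp \text{ for some } C < \infty \}, \qquad V_p = \{ ap : a \in L^\infty(p),\ \ip{a}{p} = 0 \} .
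\]
A \emph{face} is a nonempty convex $\P \subseteq \Delta_{\Y}$ that includes $F_p$ whenever it contains $p$.
In this section $\P$ is a face and $g : \P \to \reals$ is convex.
If $p \in \P$ and $\nu \in V_p$, then $p + t\nu \in \P$ for all small $|t|$.
So the directional derivative $g'(p;\nu) = \lim_{t \downarrow 0} (g(p+t\nu) - g(p))/t$ is a real sublinear function on $V_p$, and $g'(p;q-p) \leq g(q) - g(p)$ for $q \in F_p$.

\begin{definition}[c.f. \citet{waggoner}]
  A function $f : \M \to [-\infty,\infty]$ is \emph{linear extended} if $f(\alpha\nu) = \alpha f(\nu)$ for real $\alpha$, with $0 \cdot (\pm\infty) = 0$, and $f(\nu+\nu') = f(\nu) + f(\nu')$ unless the summands are opposite infinities.
  It is an \emph{extended subgradient} of $g$ at $p$ if also $g(q) \geq g(p) + f(q-p)$ for all $q \in \P$.
\end{definition}

Waggoner constructs extended subgradients by induction on the dimension.
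The standard replacement for that induction is a maximal convex cone \citep{hammer}.

\begin{proposition}[Existence of extended subgradients] \label{prop:subgrad}
  The restrictions to $V_p$ of the extended subgradients of $g$ at $p$ are exactly the real linear functions $f_0 \leq g'(p;\cdot)$.
  In particular, $g$ has an extended subgradient at every $p \in \P$.
\end{proposition}
\begin{proof}
  An extended subgradient has $\pm f(\nu) \leq g'(p;\pm\nu) < \infty$ for $\nu \in V_p$, so its restriction is of the stated kind.

  Conversely, let $f_0 \leq g'(p;\cdot)$ be linear; one exists by the Hahn--Banach theorem.
  Consider the pairs
  \[
    \big(t(q-p) + \nu,\ c\big) \in \M \times \reals \quad \text{with} \quad t \geq 0,\ q \in \P,\ \nu \in V_p,\ c > t(g(q)-g(p)) + f_0(\nu).
  \]
  They form a convex cone.
  It omits the origin, because $t(q-p) = -\nu$ implies $t(g(q)-g(p)) \geq g'(p;-\nu) \geq -f_0(\nu)$.
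  By Zorn's lemma it lies in a maximal convex cone $D$ omitting the origin.
  By maximality, $D$ contains exactly one of $x$ and $-x$ for each $x \neq 0$.

  Put $f(\nu) = \inf\{c : (\nu,c) \in D\}$.
  Since $(0,c) \in D$ for $c > 0$, the set in this infimum is upward closed, and so $f(0) = 0$ and $f(-\nu) = -f(\nu)$.
  Since $D$ is a convex cone, $f$ is positively homogeneous, and $f(\nu+\nu') \leq f(\nu) + f(\nu')$ when neither summand is $\infty$.
  Negating gives the reverse inequality when neither summand is $-\infty$.
  So $f$ is linear extended.
  By construction $f(q-p) \leq g(q) - g(p)$ on $\P$ and $f \leq f_0$ on $V_p$.
  The latter is an equality because both sides are odd.
\end{proof}

The next condition will ensure that these linear functions are integrals.

\begin{definition}[Tangentially semicontinuous] \label{def:tangential}
  For $p,q \in \P$, an \emph{approximation of $q$ from $F_p$} is a sequence $q_n \in F_p$ with $\|q_n - q\| \to 0$ and $q_n \leq Cq$ for a single constant $C$.
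  Say $g$ is \emph{tangentially semicontinuous} if, for all $p,q \in \P$ and all such sequences,
  \[
    \inf\big\{ g'(p; r-p) : r \in \conv\{q_1,q_2,\dots\} \big\} \ \leq\ g(q) - g(p) .
  \]
\end{definition}

The condition concerns only $q \ll p$.
It holds if $\liminf_n g(q_n) \leq g(q)$ for all approximations, and hence if $g$ is upper semicontinuous in total variation.
It also holds for some unbounded, discontinuous functions.
An example is $g(q) = \int \rho \log \rho$ on the face of Lebesgue densities $\rho$ with $\rho \log \rho$ integrable, where $g(q_n) \to g(q)$ by dominated convergence.

\section{Mixtures and null sets} \label{sec:null}

Suppose a proposed score for the report $p$ is too generous to some set of beliefs.
We can repair it by assigning $-\infty$ on a $p$-null set, provided that each of those beliefs gives the set positive probability.
The following tool says when this is possible.

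\begin{lemma}[Null set or mixture] \label{lemma:null}
  Let $p \in \Delta_{\Y}$, let $Z$ be an analytic set, and let $z \mapsto \mu_z$ be a weakly continuous map from $Z$ to the subprobability measures on $\Y$.
  Exactly one of the following holds.
  \begin{enumerate}
    \item Some Borel set $N$ has $p(N) = 0$ and $\mu_z(N) > 0$ for all $z \in Z$.
    \item Some Borel probability measure $\zeta$ on $Z$ has $\int \mu_z \, d\zeta(z) \ll p$.
  \end{enumerate}
\end{lemma}

This is a relative of the duality between modulus and plans of \citet{ambrosio}, and of the theorem of \citet{rainwater} and its extensions to analytic sets by Mokobodzki \citep[see][Ch.~IX]{louveau} and \citet{preiss}.
Like the proofs of \citet{ambrosio} and \citet{preiss}, ours combines Choquet's capacitability argument with Mazur's lemma and minimax.

\begin{proof}
  The two cases clearly exclude each other.
  Suppose the first fails, so that $Z \neq \emptyset$.
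  Composing with a continuous surjection, we may assume $Z = \nats^{\nats}$.
  Embedding $\Y$ as a Borel subset of a compact metric space, we may assume $\Y$ is compact.

  Let $E(i,\epsilon)$ be the set of Borel $b : \Y \to [0,i]$ with $\ip{b}{p} \leq \epsilon$.
  Say a set $K$ of functions \emph{covers} $B \subseteq Z$ if there are $b \in K$ and a $p$-null Borel set $N$ such that $\ip{b}{\mu_z} \geq 1$ for every $z \in B$ with $\mu_z(N) = 0$.
  We choose numbers $\epsilon_n > 0$ and $m_n \in \nats$ so that, for each $n$,
  \[
    K_n = E(1,\epsilon_1) + \dots + E(n,\epsilon_n) \quad \text{does not cover} \quad B_n = \{ z : z(i) \leq m_i \text{ for } i \leq n \} .
  \]
  For $n = 0$, with $K_0 = \{0\}$ and $B_0 = Z$, this is the failure of the first case.

  Suppose it holds for $n$, but no choice $(\epsilon_{n+1}, m_{n+1}) = (2^{-j}, j)$ works.
  Then for each $j$ there are $b_j \in K_n$, $e_j \in E(n+1,2^{-j})$ and a null set $N_j$ with
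  \[
    \ip{b_j + e_j}{\mu_z} \geq 1 \qquad \text{whenever } z \in B_n,\ z(n+1) \leq j,\ \mu_z(N_j) = 0 .
  \]
  Since $\sum_j \ip{e_j}{p} < \infty$, we have $e_j \to 0$ $p$-almost everywhere.
  Apply weak compactness and Mazur's lemma in $L^2(p)^n$ to the summands of the $b_j$.
  This gives $\tilde b_j \in \conv\{b_j, b_{j+1}, \dots\}$ converging $p$-almost everywhere to some $b \in K_n$.
  Let $\tilde e_j$ be the same convex combinations of the $e_j$.
  Take a null set $N \supseteq \bigcup_j N_j$ outside which $\tilde b_j + \tilde e_j \to b$.
  If $z \in B_n$ and $\mu_z(N) = 0$, then $\ip{\tilde b_j + \tilde e_j}{\mu_z} \geq 1$ for $j \geq z(n+1)$, so $\ip{b}{\mu_z} \geq 1$ by bounded convergence.
  Thus $K_n$ covers $B_n$, a contradiction.
  This completes the induction.

  Let $B = \bigcap_n B_n$, a compact set, and let $K$ be the convex set of continuous functions in the increasing union $\bigcup_n K_n$.
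  Given $b \in K$, for all large $n$ there is $z_n \in B_n$ with $\ip{b}{\mu_{z_n}} < 1$.
  A diagonal subsequence converges to some $z \in B$, and $\ip{b}{\mu_z} \leq 1$ by continuity.
  By the minimax theorem, there is a probability measure $\zeta$ on $B$ such that $\mu = \int \mu_z \, d\zeta$ has $\ip{b}{\mu} \leq 1$ for all $b \in K$.

  If $A$ is compact and $p(A) = 0$, then for each $i$ some continuous member of $E(i,\epsilon_i) \subseteq K_i$ equals $i$ on $A$.
  So $\mu(A) \leq 1/i$ for every $i$.
  By inner regularity, $\mu \ll p$.
\end{proof}

\section{Proper scoring rules} \label{sec:scoring}

After definitions and a review of what is known, this section constructs scoring rules on the simplex and its faces, and then on general belief spaces.

\subsection{Definitions}

\begin{definition}[Scoring rule, regular, proper]
  Let $\P \subseteq \Delta_{\Y}$ be nonempty.
  A \emph{scoring rule} is a function $S : \P \times \Y \to [-\infty,\infty)$ that is Borel in the outcome.
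  It is \emph{regular} if, for all $p,q \in \P$, the positive part of $S(p,\cdot)$ is $q$-integrable and $S(p,\cdot)$ is $p$-integrable.
  Its \emph{expected score} is then $S(p;q) = \ip{S(p,\cdot)}{q}$, and its \emph{entropy} is $g(p) = S(p;p)$.
  It is \emph{proper} if it is regular and $S(p;q) \leq S(q;q)$ for all distinct $p,q \in \P$, and \emph{strictly proper} if these inequalities are all strict.
\end{definition}

As in \citet{gneiting}, measurability in the report is not part of the definition.

\begin{definition}[Subtangent]
  A \emph{subtangent} of $g : \P \to \reals$ at $p$ is a Borel $s : \Y \to [-\infty,\infty)$ such that $\ip{s^+}{q} < \infty$ and $\ip{s}{q} \leq g(q)$ for all $q \in \P$, and $\ip{s}{p} = g(p)$.
\end{definition}

So $S$ is proper with entropy $g$ exactly when each $S(p,\cdot)$ is a subtangent of $g$ at $p$.
The following consequences are well known.

\begin{observation} \label{obs:basic}
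  Let $S$ be proper with entropy $g$.
  If $g$ is Borel, it satisfies Jensen's inequality.
  If $\P$ is convex, then $g$ is convex, and $S$ is strictly proper if and only if $g$ is strictly convex.
\end{observation}

Indeed, $g(\bar\eta) = \int S(\bar\eta;q) \, d\eta(q) \leq \int g \, d\eta$.
For a nontrivial two-point mixture, the inequality is strict if $S$ is strictly proper.
Conversely, if $S(p;q) = g(q)$ with $q \neq p$, then at the midpoint $r$ we have $g(r) \geq S(p;r) = (g(p)+g(q))/2$.

Formula (\ref{eqn:finite}) cannot be used literally when $p$ has no atoms, since $f_p(\delta_y - p)$ may be $-\infty$ for every $y$.
We use its integrated form.

\begin{definition}[Realizes]
  Let $\P$ be a face and let $f_p$ be an extended subgradient of a convex $g$ at each $p \in \P$.
  A regular scoring rule $S$ \emph{realizes} this selection if
  \[
    S(p;q) = g(p) + f_p(q-p) \qquad \text{for all } p \in \P,\ q \in F_p .
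  \]
\end{definition}

Such a rule has entropy $g$, and $S(p,\cdot)$ is determined $p$-almost everywhere.
At each atom $y$ of $p$ it is given by (\ref{eqn:finite}).

\subsection{Prior characterizations and what they leave open}

The correspondence between proper rules and convex functions goes back to \citet{mccarthy} and \citet{savage}.
It was extended to densities by \citet{hendrickson}, to general measurable spaces by \citet{gneiting}, and to nonconvex $\P$ by \citet{frongillo}; see the survey of \citet{waghmare}.
These results describe a proper rule through subtangents of its entropy.
As \citet{waggoner} stresses, they do not say which functions have subtangents, and he settles that question for finite $\Y$.

For infinite $\Y$ there are partial answers.
\citet{ovcharov} studies densities with finite expected scores.
He expresses the subtangent inequality through directional derivatives, and proves existence when $g$ extends to a continuous sublinear function on an open cone in a suitable normed space.
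\citet{fang} give conditions on a compact set of beliefs under which continuous value functions can be prescribed.
The link between subgradients and one-sided Lipschitz bounds is due to \citet{gale}, and \citet{dworczak} apply it to measures in the Kantorovich--Rubinstein norm.
Such bounds exclude the vertical tangents that Waggoner's theorems are designed to handle.
Most recently, \citet{bect} show that convexity does not imply Jensen's inequality on infinite spaces.
They leave open whether Jensen's inequality forces a nonnegative functional to be a Bayes risk, and whether every Bayes risk comes from a proper rule.

\paragraph{Contributions.}
The theorems below give necessary and sufficient conditions, with no dominating measure and with vertical tangents allowed.
We do not know of an earlier existence theorem even for all continuous convex functions on $\Delta_{[0,1]}$.

\subsection{Tool: scores from subgradients}

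We first construct a score that is correct for beliefs $q \ll p$.
The idea of obtaining countable additivity of a supporting functional from continuity under truncation is familiar from \citet{bewley}.

\begin{lemma}[Scores almost everywhere] \label{lemma:ae}
  Let $g$ be convex and tangentially semicontinuous on a face $\P$, and let $f$ be an extended subgradient at $p$.
  There is a $p$-integrable Borel $s : \Y \to \reals$ such that
  \begin{enumerate}
    \item $\ip{s}{q} = g(p) + f(q-p)$ for all $q \in F_p$, and
    \item $\ip{s^+}{q} < \infty$ and $\ip{s}{q} \leq g(q)$ for all $q \in \P$ with $q \ll p$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Write $h(q) = g(p) + f(q-p)$, a real affine function on $F_p$.
  Every approximation of a $q \in \P$ from $F_p$ satisfies
  \begin{equation} \label{eqn:limsup}
    \limsup_n h(q_n) \leq g(q) .
  \end{equation}
  Otherwise some subsequence, itself an approximation, has $h(q_n) \geq c > g(q)$.
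  Then $g(p) + g'(p;r-p) \geq h(r) \geq c$ on its convex hull, contrary to Definition \ref{def:tangential}.

  Define a linear function on $L^\infty(p)$ by $\Lambda(a) = \ip{a}{p} g(p) + f(ap - \ip{a}{p} p)$, so that $\Lambda(a) = h(ap)$ when $ap \in F_p$.
  Suppose $|a_n| \leq 1/2$ and $a_n \to 0$ in $L^1(p)$.
  For either sign, the measures $(1 \pm a_n)p$, normalized, approximate $p$ from $F_p$.
  So (\ref{eqn:limsup}) gives $\limsup_n \Lambda(1 \pm a_n) \leq \Lambda(1)$, that is, $\Lambda(a_n) \to 0$.
  By scaling, $\Lambda$ is continuous along all uniformly bounded sequences that converge in $L^1(p)$.
  Hence $A \mapsto \Lambda(1_A)$ is a finite signed measure, absolutely continuous with respect to $p$.
  Its density $s$ satisfies $\Lambda(a) = \ip{sa}{p}$ for simple $a$, and then for all bounded $a$.
  This proves the first claim.

  Now let $q \in \P$ with $q \ll p$, and let $q_n = q(\cdot \mid dq/dp \leq n)$ for large $n$.
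  This is an approximation of $q$ from $F_p$.
  If $\ip{s^+}{q}$ or $\ip{s^-}{q}$ is finite, monotone convergence and (\ref{eqn:limsup}) give $\ip{s}{q} = \lim_n h(q_n) \leq g(q)$.
  When $q(s>0) > 0$, this applies to $q(\cdot \mid s > 0)$, which lies in the face $\P$, and shows that $\ip{s^+}{q} < \infty$.
  So it always applies to $q$.
\end{proof}

\subsection{Scoring rules on the simplex}

Call a Borel face $\P$ \emph{tame} if it is dominated, or if it is a countable union of Borel sets $\P_k$ whose mixtures all have barycenters in $\P$.
The simplex is tame.
So is every moment class $\{q : \ip{w}{q} < \infty\}$ with $w \geq 1$ a real Borel function, using $\P_k = \{q : \ip{w}{q} \leq k\}$.

\begin{theorem}[Construction of proper scoring rules] \label{thm:simplex}
  Let $\P$ be $\Delta_{\Y}$ or any other tame face, and let $g : \P \to \reals$ be convex and Borel.
  The following are equivalent.
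  \begin{enumerate}
    \item Every selection of extended subgradients of $g$ is realized by a proper scoring rule.
    \item $g$ satisfies Jensen's inequality and is tangentially semicontinuous.
  \end{enumerate}
  At least one selection exists, and the resulting rules are strictly proper if and only if $g$ is strictly convex.
\end{theorem}
\begin{proof}
  The last sentence follows from Proposition \ref{prop:subgrad} and Observation \ref{obs:basic}.

  $(1 \implies 2)$
  Jensen's inequality holds by Observation \ref{obs:basic}.
  Let $(q_n)$ approximate $q$ from $F_p$, and let $C = \conv\{q_1, q_2, \dots\}$.
  By the Mazur--Orlicz theorem and Proposition \ref{prop:subgrad}, some extended subgradient $f$ at $p$ has $\inf_{r \in C} f(r-p) = \inf_{r \in C} g'(p;r-p)$.
  Include $f$ in a selection, realize it by a proper $S$, and put $s = S(p,\cdot)$.
  For each $M$ the function $s_M = \max\{s,-M\}$ is $q$-integrable.
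  The densities $dq_n/dq$ are uniformly bounded and tend to $1$ in $L^1(q)$, so $\ip{s_M}{q_n} \to \ip{s_M}{q}$.
  Letting $M \to \infty$,
  \[
    g(p) + \inf_{r \in C} g'(p;r-p) \ \leq\ \limsup_n \ip{s}{q_n} \ \leq\ \ip{s}{q} \ \leq\ g(q) .
  \]

  $(2 \implies 1)$
  Fix $p$ and $f_p$, and take $s$ from Lemma \ref{lemma:ae}.
  The beliefs for which $s$ is too generous form the Borel set
  \[
    Z = \{ q \in \P : \ip{s^+}{q} = \infty, \text{ or else } \ip{s}{q} > g(q) \} .
  \]
  We claim that some $p$-null Borel set $N$ has $q(N) > 0$ for all $q \in Z$.
  No member of $Z$ is absolutely continuous with respect to $p$.
  So if $\P$ is dominated by $\lambda$, we can take $N = \{dp/d\lambda = 0\}$.

  Otherwise, suppose the claim fails.
  Lemma \ref{lemma:null} gives a mixture $\eta$ of $Z$ with $\bar\eta \ll p$.
  Conditioning $\eta$ on a set of positive measure preserves this, so we may assume that $\eta$ is carried by a subset of some $\P_k$ on which $g$ is bounded.
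  Then $\bar\eta \in \P$, and Lemma \ref{lemma:ae} gives $\ip{s^+}{\bar\eta} < \infty$.
  So $\eta$-almost every $q$ has $\ip{s^+}{q} < \infty$, and therefore $\ip{s}{q} > g(q)$.
  By Jensen's inequality,
  \[
    \ip{s}{\bar\eta} = \int \ip{s}{q} \, d\eta(q) > \int g \, d\eta \geq g(\bar\eta) ,
  \]
  contradicting Lemma \ref{lemma:ae}.
  This proves the claim.

  Let $S(p,\cdot)$ equal $-\infty$ on $N$ and $s$ elsewhere.
  Let $q \in \P$.
  If $q(N) < 1$, then $q(\cdot \mid \Y \setminus N)$ lies in $\P \setminus Z$.
  So in all cases the positive part of $S(p,\cdot)$ is $q$-integrable.
  If $q(N) > 0$, then $S(p;q) = -\infty$.
  If $q(N) = 0$, then $q \notin Z$, so $S(p;q) = \ip{s}{q} \leq g(q)$.
  Finally, $S(p;q) = g(p) + f_p(q-p)$ on $F_p$ because $p(N) = 0$.
  So $S$ is proper and realizes the selection.
\end{proof}

\begin{corollary} \label{cor:jensen}
  Let $g$ be convex and Borel on a tame face.
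  \begin{enumerate}
    \item If $g$ is upper semicontinuous in total variation, then it is the entropy of a proper scoring rule if and only if it satisfies Jensen's inequality.
    \item If $g'(p;\cdot)$ is linear on $V_p$ for every $p$, then $g$ is the entropy of a proper scoring rule if and only if it satisfies Jensen's inequality and is tangentially semicontinuous.
  \end{enumerate}
\end{corollary}
\begin{proof}
  The first part follows from Theorem \ref{thm:simplex} and Observation \ref{obs:basic}.
  In the second, $g'(p;\cdot)$ is its own only linear minorant, so any proper rule with entropy $g$ realizes every selection.
\end{proof}

Under a stronger continuity assumption, Jensen's inequality need not be checked and the rule can be written down.
Fix a totally bounded metric inducing the topology of $\Y$.
Fix finite Borel partitions of $\Y$, each refining the last, whose cell diameters tend uniformly to zero.
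Let $A_n(y)$ be the cell of the $n$th partition containing $y$.

\begin{theorem}[Explicit construction] \label{thm:explicit}
  Let $g : \Delta_{\Y} \to \reals$ be convex and weakly upper semicontinuous.
  Any selection of its extended subgradients is realized by the proper scoring rule
  \begin{equation} \label{eqn:explicit}
    S(p,y) = g(p) + \liminf_{n \to \infty} f_p\big( p(\cdot \mid A_n(y)) - p \big) ,
  \end{equation}
  where terms with $p(A_n(y)) = 0$ are read as $-\infty$.
  The selection can be chosen so that $S$ is jointly Borel.
\end{theorem}
\begin{proof}
  The function $g$ is also upper semicontinuous in total variation.
  So we may fix $p$ and take $s$ from Lemma \ref{lemma:ae}.
  Since $\ip{s^+}{q} < \infty$ for every $q \ll p$, there is a constant $C$ with $s \leq C$ $p$-almost everywhere.
  We have $S(p,\cdot) = \liminf_n s_n$, where $s_n(y) = \ip{s}{p(\cdot \mid A_n(y))} \leq C$, and $s_n = -\infty$ on null cells.
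  The partitions generate the Borel sets, so $S(p,\cdot) = s$ $p$-almost everywhere by martingale convergence.
  Thus $S$ is regular and realizes the selection.

  To show $S(p;q) \leq g(q)$, we may assume $S(p;q) > -\infty$.
  Once $s_n(y) = -\infty$, the same holds for all later $n$.
  So the sets $B_k = \{\inf_n s_n \geq -k\}$ increase to a set of full $q$-measure.
  For large $k$, put $q^k = q(\cdot \mid B_k)$ and
  \[
    r_n = \sum_{A} q^k(A) \, p(\cdot \mid A) ,
  \]
  summing over the cells of the $n$th partition with $q^k(A) > 0$.
  These cells meet $B_k$, so they have $p(A) > 0$, and $r_n \in F_p$.
  The measures $r_n$ and $q^k$ give each cell of the $n$th partition the same mass, so $r_n \to q^k$ weakly.
  By Fatou's lemma and upper semicontinuity,
  \[
    S(p;q^k) \leq \liminf_n \ip{s_n}{q^k} = \liminf_n \ip{s}{r_n} \leq \limsup_n g(r_n) \leq g(q^k) .
  \]
  Letting $k \to \infty$ and using upper semicontinuity again gives $S(p;q) \leq g(q)$.

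  For measurability, list the cells of all the partitions as $C_1, C_2, \dots$, and let $\nu_j(p) = (1_{C_j} - p(C_j))p \in V_p$.
  For a finite real sequence $a$, put $\varphi_p(a) = g'(p; \sum_i a_i \nu_i(p))$.
  This is Borel in $p$, as the limit of difference quotients with steps $1/k$ for integers $k > \sum_i |a_i|$.
  Recursively define Borel functions
  \[
    c_j(p) = \inf_{a \in \mathbb{Q}^{j-1}} \Big[ \varphi_p(a_1,\dots,a_{j-1},1) - \sum_{i<j} a_i c_i(p) \Big] .
  \]
  As $\varphi_p$ is sublinear and continuous on $\reals^j$, this is the usual one-step Hahn--Banach extension.
  So each $c_j(p)$ is finite, and $\sum_i a_i c_i(p) \leq \varphi_p(a)$ for all $a$.
  Hence $\nu_j(p) \mapsto c_j(p)$ defines a linear minorant of $g'(p;\cdot)$ on the span of the $\nu_j(p)$.
  Extend it to $V_p$ by Hahn--Banach, and then to an extended subgradient $f_p$.
  When $A_n(y) = C_j$ is not null, the $n$th term in (\ref{eqn:explicit}) is $c_j(p)/p(C_j)$.
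  So $S$ is jointly Borel.
\end{proof}

For countable $\Y$ and such a $g$, the literal formula (\ref{eqn:finite}) is proper too.
It agrees with $s$ at the atoms of $p$, and additivity of $f_p$ gives $S(p;q) \leq g(q)$ for finitely supported $q$.
Conditioning on finite sets extends this to all $q$, as in the last step of Lemma \ref{lemma:ae}.
A real convex function on a finite-dimensional simplex is upper semicontinuous \citep[Theorem 10.2]{rockafellar}, so this recovers Waggoner's construction.

\paragraph{Examples.}
Neither condition in Theorem \ref{thm:simplex} can be dropped.
The function $g_1$ in (\ref{eqn:examples}) is affine and Lipschitz in total variation, and it fails Jensen's inequality.
It is a classical example, of the same kind as one used by \citet{bect}.

The function $g_2$ is a supremum of bounded linear functions, so it is lower semicontinuous and satisfies Jensen's inequality.
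Suppose $-\ell$ were a subtangent at $p(k) = 2^{-k}$.
Testing point masses gives $\ell \geq 0$.
Testing the normalization of $\mu(k) = p(k)/(1+1/k)$ gives $\ip{\ell}{\mu} \geq 1 = \ip{\ell}{p}$, which is impossible because $\mu(k) < p(k)$ for all $k$.
So \emph{upper} semicontinuity cannot be replaced by \emph{lower} in Theorem \ref{thm:explicit}.

A nondifferentiable entropy can have selections that are not realized.
On $\Delta_{\nats}$ let $a(q) = q(1) - q(2)$ and $m(q) = \sum_k k q(k)$.
Let $g = |a| + a^2/m$ where $m < \infty$, and $g = 0$ elsewhere.
Where $g(p) = 0$, zero is a subtangent.
At other points $k \mapsto (\sign \lambda + 2\lambda) a(\delta_k) - \lambda^2 k$ is one, with $\lambda = a(p)/m(p)$.
Now let $p$ have full support, finite mean and $a(p) = 0$.
Then $a \leq g'(p;\cdot)$ on $V_p$, but the only score realizing $a$ is too generous to each $q$ with $a(q) > 0$ and $m(q) = \infty$.

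\paragraph{Three questions of Bect and Zhu.}
A \emph{Bayes risk} is a function $H(q) = \inf_d \ip{\ell_d}{q}$ with measurable losses $\ell_d \geq 0$.
\citet[Section 3]{bect} ask whether there exist (i) a nonnegative, concave, measurable function on $\Delta_{\nats}$ that vanishes on point masses and fails the concave form of Jensen's inequality; (ii) a nonnegative measurable function that satisfies this inequality and is not a Bayes risk; and (iii) a Bayes risk with no proper scoring rule.
All three exist, and $-g_2$ is an example of (iii).

For (i), let $H$ be the indicator of $\{q : \sup_k 2^k q(k) = \infty\}$, the complement of a face.
Independently for $k \geq 3$, set $q(k) = k2^{-k}$ with probability $1/k$ and $q(k) = 0$ otherwise, and put the remaining mass on $1$.
Then $H(q) = 1$ almost surely by Borel--Cantelli, while $H$ vanishes at the barycenter.

For (ii), let $H$ be the indicator of $\{q : 2^k q(k) \to \infty\}$.
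It satisfies the inequality by Fatou's lemma, and it vanishes at $p(k) = 2^{-k}$.
If $\ell \geq 0$ and $\ip{\ell}{p} < 1$, there is $r \in \Delta_{\nats}$ with $r(k)/p(k) \to \infty$ and $\ip{\ell}{r} < \infty$.
For small $\epsilon > 0$, the belief $q = (1-\epsilon)p + \epsilon r$ then has $\ip{\ell}{q} < 1 = H(q)$.
So $H$ is not a Bayes risk.

\subsection{General belief spaces}

Now let $\P$ be any nonempty analytic subset of $\Delta_{\Y}$, and let $g : \P \to \reals$ be Borel.
Waggoner's criterion for finite $\Y$ asks for slopes that are finite within the face of $p$, and either finite or $-\infty$ toward other beliefs.
On an infinite space the slopes may be unbounded even within the face, as for the log score.
We therefore let the Lipschitz bounds depend on the outcome.

\begin{definition}[Window]
  A \emph{window} at $p \in \P$ is a pair of Borel functions $u \leq v$ from $\Y$ to $[-\infty,\infty)$ such that (1) both are $p$-integrable, and (2) for each $q \in \P$, either both are $q$-integrable, or else $\ip{v^+}{q} < \infty$ and $\ip{v}{q} = -\infty$.
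  A \emph{test mixture} for the window is a mixture $\eta$ of $\P$ such that $g$ is $\eta$-integrable and $u,v$ are $\bar\eta$-integrable.
\end{definition}

\begin{definition}[Interior-locally-Lipschitz] \label{def:ill}
  Say $g$ is \emph{interior-locally-Lipschitz} if at each $p \in \P$ there is a window $(u,v)$ such that
  \begin{equation} \label{eqn:ill}
    \int g \, d\eta \ \geq\ g(p) + \ip{u}{(\bar\eta - p)^+} - \ip{v}{(\bar\eta - p)^-}
  \end{equation}
  for all test mixtures with $\bar\eta \ll p$.
\end{definition}

For the constant window $(-L,L)$, the right side is $g(p) - L\|\bar\eta - p\|$.
When $\Y$ is finite, constant windows suffice.
The definition then says that the convex envelope of $g$ agrees with $g$ at $p$ and has a finite subgradient relative to the face of $p$, which is Waggoner's condition.

\begin{theorem}[Construction of scoring rules on $\P$] \label{thm:general}
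  Let $\P \subseteq \Delta_{\Y}$ be nonempty and analytic, and let $g : \P \to \reals$ be Borel.
  \begin{enumerate}
    \item $g$ is the entropy of a proper scoring rule if and only if it is interior-locally-Lipschitz.
    \item Fix a window $(u_p,v_p)$ at each $p$.
      There are a proper scoring rule $S$ with entropy $g$ and real constants $c_p$ such that $u_p \leq S(p,\cdot) - c_p \leq v_p$ everywhere, if and only if at each $p$ the inequality (\ref{eqn:ill}) holds for all test mixtures.
  \end{enumerate}
  If $\P$ is convex, these rules are strictly proper if and only if $g$ is strictly convex.
\end{theorem}
\begin{proof}
  The last sentence is Observation \ref{obs:basic}.
  Fix $p$ and a window $(u,v)$, and put $w = 1 + |u| + |v|$.
  For $\nu \in \M$ with $\ip{w}{|\nu|} < \infty$, let
  \[
    \Psi(\nu) = \ip{u}{\nu^+} - \ip{v}{\nu^-} = \min\{ \ip{b}{\nu} : b \text{ Borel},\ u \leq b \leq v \} .
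  \]
  This function is superadditive and positively homogeneous.

  $(\implies)$
  If $c + b$ is a subtangent at $p$ with $u \leq b \leq v$, then every test mixture has
  \[
    \int g \, d\eta \geq c + \ip{b}{\bar\eta} = g(p) + \ip{b}{\bar\eta - p} \geq g(p) + \Psi(\bar\eta - p) .
  \]
  This proves necessity in part 2.
  It does so in part 1 as well, since a subtangent $s$ gives the window $(s,s)$.

  $(\impliedby)$
  We treat both parts together.
  Let $\P_w = \{q \in \P : \ip{w}{q} < \infty\}$.
  Let $Z$ be the analytic set of pairs $(q,\mu)$ with $q \in \P_w$, where in part 1 we require $\mu = q$, and in part 2 we allow any measure $0 \leq \mu \leq q$.
  Define a Borel function on $Z$ by
  \[
    \gamma(q,\mu) = g(q) - \ip{u}{q - \mu} .
  \]
  For a Borel probability measure $\zeta$ on $Z$, write $\mu_\zeta = \int \mu \, d\zeta$.
  Call $\zeta$ \emph{admissible} if $\mu_\zeta \ll p$ and $|g(q)| + \ip{w}{q}$ is $\zeta$-integrable.
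  The admissible measures form a convex set containing the point mass at $(p,p)$.
  If $\zeta$ is admissible, its first marginal $\eta$ is a test mixture for which (\ref{eqn:ill}) is assumed.
  Since $\bar\eta - \mu_\zeta \geq 0$, superadditivity gives
  \begin{equation} \label{eqn:admissible}
    \int \gamma \, d\zeta \ \geq\ g(p) + \Psi(\bar\eta - p) - \Psi(\bar\eta - \mu_\zeta) \ \geq\ g(p) + \Psi(\mu_\zeta - p) .
  \end{equation}

  We first find the score almost everywhere.
  Let $X = \{\nu \in \M : \nu \ll p,\ \ip{w}{|\nu|} < \infty\}$.
  By (\ref{eqn:admissible}), the sublinear function $(\nu,t) \mapsto t - \Psi(\nu)$ on $X \times \reals$ is nonnegative on the convex set of pairs $(\mu_\zeta - p, \int \gamma \, d\zeta - g(p))$ with $\zeta$ admissible.
  By the Mazur--Orlicz theorem, so is one of its linear minorants.
  That minorant has the form $t - \Lambda(\nu)$, with $\Lambda$ linear and $\Psi(\nu) \leq \Lambda(\nu) \leq -\Psi(-\nu)$.
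  In particular $|\Lambda(\nu)| \leq \ip{w}{|\nu|}$.
  Under this norm $X$ is $L^1(wp)$, so $\Lambda(\nu) = \ip{b}{\nu}$ for a Borel function $b$.
  Taking $\nu = 1_A p$ shows $u \leq b \leq v$ $p$-almost everywhere, and we choose a version for which this holds everywhere.
  We now have
  \begin{equation} \label{eqn:separated}
    \int \gamma \, d\zeta \ \geq\ g(p) + \ip{b}{\mu_\zeta - p} \qquad \text{for all admissible } \zeta .
  \end{equation}

  Next we repair $b$ on a null set.
  Consider the analytic set
  \[
    Z' = \{ (q,\mu) \in Z : \gamma(q,\mu) < g(p) + \ip{b}{\mu - p} \} .
  \]
  No probability measure $\zeta$ on $Z'$ has $\mu_\zeta \ll p$.
  Otherwise, conditioning it on a set where $|g(q)| + \ip{w}{q}$ is bounded would give an admissible measure violating (\ref{eqn:separated}).
  So by Lemma \ref{lemma:null}, some $p$-null Borel set $N$ has $\mu(N) > 0$ for all $(q,\mu) \in Z'$.
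  Let $b^* = b$ outside $N$.
  On $N$, let $b^* = -\infty$ in part 1 and $b^* = u$ in part 2.
  We claim that every $q \in \P$ satisfies
  \begin{equation} \label{eqn:final}
    g(p) + \ip{b^*}{q} - \ip{b}{p} \ \leq\ g(q) .
  \end{equation}
  Since $b^* \leq v$, the positive part of $b^*$ is $q$-integrable, and $\ip{b^*}{q} = -\infty$ if $q \notin \P_w$.
  So let $q \in \P_w$.
  In part 1, either $q(N) > 0$ and the left side is $-\infty$, or $(q,q) \notin Z'$, which is (\ref{eqn:final}).
  In part 2, the pair $(q, 1_{\Y \setminus N}\, q)$ lies in $Z \setminus Z'$, which again is (\ref{eqn:final}).
  Therefore $b^* + g(p) - \ip{b}{p}$ is a subtangent at $p$, and in part 2 it obeys the required bounds.
\end{proof}

If $\P$ is dominated by some $\lambda$, for instance if $\Y$ is countable, then part 1 holds with finitely supported mixtures and needs no measurability of $\P$ or $g$.
Run the same proof with finitely supported $\zeta$, and take $N = \{dp/d\lambda = 0\}$.
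So it includes Waggoner's existence criterion for arbitrary subsets of a finite simplex.

In many cases the window can be named in advance.
For example, by part 2, $g$ has a proper rule in which each $S(p,\cdot)$ takes values in an interval of length $2L$ exactly when $\int g \, d\eta \geq g(p) - L\|\bar\eta - p\|$ for all $p$ and all mixtures that integrate $g$.
Here is another case; $w = 1$ gives the simplex.

\begin{corollary}[Finite expected scores] \label{cor:finite}
  Let $w : \Y \to [1,\infty)$ be Borel and $\P = \{q \in \Delta_{\Y} : \ip{w}{q} < \infty\}$.
  A Borel $g : \P \to \reals$ is the entropy of a proper scoring rule whose expected scores are all finite if and only if it satisfies Jensen's inequality and, for each $p \in \P$, there is $L_p \in [0,\infty)$ with
  \[
    g(q) \geq g(p) - L_p \ip{w}{|q-p|} \qquad \text{for all } q \in \P .
  \]
\end{corollary}
\begin{proof}
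  Test mixtures for the window $(-L_p w, L_p w)$ have barycenters in $\P$.
  So the two conditions give (\ref{eqn:ill}), and part 2 of Theorem \ref{thm:general} applies.
  Conversely, a subtangent $s$ at $p$ that is integrable for every $q \in \P$ has $|s| \leq L_p w$ for some $L_p$.
  Otherwise we could pick $y_n$ with $|s(y_n)| \geq 2^n w(y_n)$ and take $q$ proportional to $\sum_n 2^{-n} \delta_{y_n} / w(y_n)$.
  The Lipschitz bound follows, and Observation \ref{obs:basic} gives Jensen's inequality.
\end{proof}

\paragraph{Windows cannot be eliminated.}
Theorem \ref{thm:simplex} and Corollary \ref{cor:finite} only ask us to check inequalities for $g$.
Part 1 of Theorem \ref{thm:general} also asks us to find a function at each $p$.
We finish by showing that any general criterion must contain a search of this kind.
A set is \emph{coanalytic} if its complement is analytic.

\begin{proposition}[Complexity of existence] \label{prop:complexity}
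  Let $A \subseteq 2^{\nats} \times 2^{\nats}$ be coanalytic.
  There are a countable $\Y$, a Borel $\P \subseteq \Delta_{\Y}$ and a Borel $g : \P \to \reals$ such that $g$ is the entropy of a proper scoring rule if and only if for every $z$ there is an $x$ with $(z,x) \in A$.
\end{proposition}
\begin{proof}
  Write the complement of $A$ as the projection of a closed set $C \subseteq 2^{\nats} \times 2^{\nats} \times \nats^{\nats}$.
  For $\beta \in \nats^{\nats}$, let
  \[
    K_{z,\beta} = \{ x : (z,x,\alpha) \in C \text{ for some } \alpha \leq \beta \} ,
  \]
  with the coordinatewise order.
  These sets are compact, and their union over $\beta$ is the complement of the section $A_z$.
  For any Borel probability measure $m$ on $2^{\nats}$,
  \begin{equation} \label{eqn:capacity}
    m(2^{\nats} \setminus A_z) = \sup_\beta m(K_{z,\beta}) .
  \end{equation}
  To see this, choose a witness $\alpha$ as an $m$-measurable function of $x$, by the Jankov--von Neumann theorem \citep[Theorem 18.1]{kechris}, and use tightness of its distribution.

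  Let $\Y$ be the disjoint union of $T$, the nonempty finite binary strings, and $U$, the nonempty finite strings over $\{0,1\} \times \nats$.
  For $E \subseteq T$ put $\nu_E = \sum_{\sigma \in E} 4^{-|\sigma|} \delta_\sigma$.
  On $U$ put $\tau_{z,\beta} = \sum_{n \geq 1} 2^{-n} \delta_{(z,\beta)|n}$, where $(z,\beta)|n$ is the prefix of length $n$.
  Let $\rho_z$ be the average of $\tau_{z,\beta}$ over a fixed distribution of $\beta$ with full support.
  List the following measures, with values $H$:
  \begin{enumerate}
    \item $\delta_y$ for $y \in \Y$, with $H = 0$.
    \item $\nu_E$ for each finite $E \subseteq T$ whose cylinders partition $2^{\nats}$, with $H = 1$.
    \item $\nu_{E(z,\beta)} + \tau_{z,\beta}$ whenever $K_{z,\beta} \neq \emptyset$, with $H = 1$.
      Here $E(z,\beta)$ consists of the minimal strings whose cylinders miss $K_{z,\beta}$.
    \item $\omega_z = \sum_{n \geq 1} 2^{-n} \nu_{\{0,1\}^n} + \rho_z$ for $z \in 2^{\nats}$, with $H = 1$.
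  \end{enumerate}
  Let $\P$ consist of their normalizations, with $g(\mu/\|\mu\|) = -H(\mu)/\|\mu\|$.
  The type and parameters of a listed measure can be read from its support.
  By compactness, the condition that $K_{z,\beta}$ meets a given cylinder is closed in $(z,\beta)$.
  So $\P$ and $g$ are well defined and Borel.
  A subtangent at a listed $\mu$ is the negative of a function $\ell : \Y \to [0,\infty]$ with $\ip{\ell}{\mu'} \geq H(\mu')$ for all listed $\mu'$, and equality at $\mu$.

  If $\mu$ has one of the first three types, the only other listed measures carried by its support are point masses.
  So we can take $\ell = H(\mu)/\|\mu\|$ on that support and $\ell = \infty$ elsewhere.
  It remains to show that a subtangent exists at $\omega_z$ exactly when $A_z \neq \emptyset$.

  Given $x \in A_z$, let $\ell(\sigma) = 4^{|\sigma|}$ on the prefixes of $x$.
  Let $\ell = 0$ on the rest of $T$ and on the support of $\rho_z$, and $\ell = \infty$ on the rest of $U$.
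  Measures of types 3 and 4 with a different $z$ have integral $\infty$.
  Each set $E$ of type 2 contains exactly one prefix of $x$.
  So does each $E(z,\beta)$, because $x \notin K_{z,\beta}$.
  The corresponding measures thus have integral $1$, as does $\omega_z$.

  Conversely, given $\ell$ at $\omega_z$, put $m(\sigma) = 4^{-|\sigma|} \ell(\sigma)$.
  The type 2 constraints give $\sum_{|\sigma| = n} m(\sigma) \geq 1$ for all $n$.
  Equality at $\omega_z$ forces all these sums to be $1$, and forces $\ell = 0$ on the support of $\rho_z$.
  Replacing one string of length $n$ by its two children gives another type 2 constraint, so $m(\sigma 0) + m(\sigma 1) \geq m(\sigma)$.
  This is an equality, because consecutive levels have the same sum.
  So $m$ defines a probability measure on $2^{\nats}$.
  The type 3 constraints now say that $m(K_{z,\beta}) = 0$ for all $\beta$.
  By (\ref{eqn:capacity}), $m(A_z) = 1$.
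\end{proof}

The statement that every real is constructible has the form in Proposition \ref{prop:complexity}, with $C$ given by a computable tree \citep[Ch.~25]{jech}.
It holds in G\"odel's constructible universe and fails after adding a Cohen real.
So, if ZFC is consistent, it does not decide whether the resulting explicit $g$ has a proper scoring rule.
By Shoenfield's absoluteness theorem, $\Pi^1_2$ and $\Sigma^1_2$ statements have the same truth value in these two models.
Hence no condition of either form on the Borel codes of $\P$ and $g$ can be proved in ZFC to characterize entropies.
This excludes every criterion that just requires a Borel relation to hold for all beliefs, mixtures and sequences of them.

\vskip1em
Two questions remain open.
The set $\P$ in Proposition \ref{prop:complexity} is not convex, and we do not know whether windows can be eliminated for arbitrary convex Borel functions on the whole simplex.
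We have also obtained joint measurability only in Theorem \ref{thm:explicit}.
It would be useful to know when the null sets in Theorems \ref{thm:simplex} and \ref{thm:general} can be chosen measurably in the report.

\end{document}
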